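# Undecidability of the Multiplier Rule in Multiobjective Optimization with Polyhedral Ordering Structures

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplier rules for nondominated solutions rest on sufficient conditions for the ordering structure, such as asymptotic closedness. We prove that no algorithmically verifiable condition is both necessary and sufficient. Consider ordering structures whose graphs are finite unions of rational polyhedral cones. In a certain fixed finite dimension, no algorithm decides whether such a structure makes the limiting coderivative multiplier rule valid for all problems satisfying the standard qualification conditions. The structures that do so cannot even be enumerated by an algorithm. This holds for constant nonconvex ordering cones contained in the nonnegative orthant. It also holds for variable structures whose values are convex polyhedral cones, not assumed to be pointed.

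**Keywords** Variational analysis · Variable ordering structures · Nondominated solutions · Multiplier rules · Extremal principle · Undecidability

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 90C29 · 03D35

## 1 Introduction

The extremal principle [15] produces multipliers from sets that can be moved apart. A nondominated solution only gives two sets with a single common point, and such sets need not be separable. The gap is bridged by an assumption on the ordering, and much effort has gone into weakening that assumption. This paper asks whether the process can end with a verifiable characterization.

Consider the problem

$$\text{nondominate}\quad F(x)\quad\text{subject to}\quad x\in\Omega\quad\text{with respect to}\quad \mathbf D, \tag{P}$$

where $X$ is an Asplund space, $Z=\mathbb R^N$, $F:X\rightrightarrows Z$, and $\Omega\subset X$. The ordering structure $\mathbf D:Z\rightrightarrows Z$ has a closed graph and satisfies $0\in\mathbf D(z)$ for all $z$. Put $\mathbf P(z):=z+\mathbf D(z)$. We place the reference value at the origin and use Yu's solution concept [19].

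**Definition 1** (Nondominated solutions and admissible problems) Let $\bar x\in\Omega$ and $0\in F(\bar x)$.

(i) The pair $(\bar x,0)$ is a NONDOMINATED SOLUTION of (P) if $F(\Omega)\cap\mathbf P^{-1}(0)=\{0\}$.

(ii) A problem with such a solution is ADMISSIBLE if $\operatorname{gph}F$ and $\Omega$ are locally closed around $(\bar x,0)$ and $\bar x$, either $\Omega$ is SNC at $\bar x$ or $F$ is PSNC at $(\bar x,0)$, and

$$D^*F(\bar x,0)(0)\cap(-N(\bar x;\Omega))=\{0\}.$$

These are the hypotheses placed on $F$ and $\Omega$ in Bao's theorem [2, Theorem 1]. The terminology is recalled in Section 2. As in that theorem, we consider structures satisfying the fixed point condition

$$0\in D^*\mathbf P(0,0)(z^*)\ \Longrightarrow\ z^*=0, \tag{1}$$

and we seek multipliers in the cone $M(\mathbf D):=\bigcup_{z^*}D^*\mathbf P(0,0)(z^*)$.

**Definition 2** (Multiplier property) The structure $\mathbf D$ has the MULTIPLIER PROPERTY if every admissible problem satisfies

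$$0\in D^*F(\bar x,0)(w^*)+N(\bar x;\Omega)\quad\text{for some }w^*\in M(\mathbf D)\setminus\{0\}. \tag{2}$$

A constant closed convex cone has this property exactly when it is not a subspace. Without convexity even pointedness is insufficient: for $\mathbf D\equiv\{(t,|t|)\mid t\in\mathbb R\}$, the identity cost on $\Omega=\{0\}\times\mathbb R$ violates (2). Earlier work supplies sufficient conditions for (2) and for related rules.

– Eichfelder and Ha [10] used scalarization for Bishop–Phelps cones. Arguments based on openness were developed in [9] and, for approximate solutions, in [8].

– Bao and Mordukhovich [4] treated convex cone-valued structures with a common domination direction.

– Bao [2] removed convexity. He assumed instead that $\operatorname{gph}\mathbf P$ is asymptotically closed, that is, $\operatorname{gph}\mathbf P+c_k\subset\operatorname{gph}\mathbf P\setminus\{0\}$ for some sequence $c_k\to0$. This notion comes from welfare economics [3]; see also [12]. He noted that (2) can hold without the underlying extremality of sets, and asked whether an extremal system for multifunctions [16] could yield a necessary condition.

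– Cuong, Kruger, and Thao [6, 7] extended extremality to arbitrary families of sets and applied it to general preferences.

We prove that the multiplier property is undecidable if either convexity or constancy of the ordering is dropped (Theorem 1). Moreover, every sufficient condition that an algorithm can confirm misses some structures having the property. This applies in particular to a natural class of semialgebraic extremal systems for multifunctions. We are not aware of an earlier result of this kind for multiplier rules.

The proof borrows several ideas. Our counterexamples are graphs of fans in the sense of Ioffe [11]. Our alternation between two variables follows the four-point configurations of Aumann and Hart [1] and Tartar [18]. The undecidable problem is Conway's [5]. Lifting the states of a computation to a parabola, to protect them from convex combinations, is a device used by Monniaux [14] for polyhedral invariants. The new steps are to make every problem without a multiplier carry out a prescribed computation, and to construct such a problem when the computation stops.

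Section 2 collects the tools. Section 3 introduces two families of ordering structures and studies their problems without multipliers. Section 4 proves the main theorem and its consequences.

We write $t^\pm:=\max\{\pm t,0\}$. For a vector, $|\cdot|$ is the $\ell_1$-norm and $\|\cdot\|$ is the Euclidean norm. The space $X\times Z$ carries the sum of the norms of its factors. An ordering structure is *polyhedral* if its graph is a finite union of convex cones, each given by finitely many rational linear inequalities.

## 2 Basic Tools of Variational Analysis and Computability

We follow [15]. The Fréchet normal cone to a set $\Omega$ at $x\in\Omega$ is

$$\hat N(x;\Omega):=\{x^*\mid\langle x^*,u-x\rangle\le o(\|u-x\|)\text{ for }u\in\Omega\}.$$

The limiting normal cone $N(\bar x;\Omega)$ consists of the weak\* limits of sequences $x_k^*\in\hat N(x_k;\Omega)$ with $x_k\to\bar x$. The corresponding subdifferential is $\partial$, and

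$$D^*F(\bar x,\bar z)(z^*):=\{x^*\mid(x^*,-z^*)\in N((\bar x,\bar z);\operatorname{gph}F)\}.$$

The normal and mixed coderivatives coincide here because $\dim Z<\infty$. A set is SNC at a point if every weak\* null sequence of Fréchet normals, taken at points converging to it, is norm null. For $\dim Z<\infty$, the PSNC property of $F$ is the SNC property of its graph.

For closed sets in finite dimensions, the intersection rule [17, Theorem 6.42] gives

$$N(0;\Omega_1\cap\Omega_2)\subset N(0;\Omega_1)+N(0;\Omega_2)\quad\text{if}\quad N(0;\Omega_1)\cap(-N(0;\Omega_2))=\{0\}. \tag{3}$$

For an admissible problem, put $G:=\operatorname{gph}F\cap(\Omega\times Z)$ and $\bar p:=(\bar x,0)$. By [15, Proposition 3.12],

$$(0,-w^*)\in N(\bar p;G)\ \Longrightarrow\ 0\in D^*F(\bar x,0)(w^*)+N(\bar x;\Omega). \tag{4}$$

**Lemma 1** (Error bound) *Let $f:Z\to\mathbb R^k$ be Lipschitz with $f(0)=0$, and let $\Lambda\subset\mathbb R^k$ be closed with $0\in\Lambda$. Suppose that the relations*

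$$\xi\in N(0;\Lambda),\qquad w^*\in\partial\langle\xi,f\rangle(0),\qquad(0,-w^*)\in N(\bar p;G)$$

*imply $\xi=0$. Then there is $\kappa\ge1$ such that, for all $p=(x,z)\in G$ near $\bar p$ and all $b$ near $0$, some $p'=(x',z')\in G$ satisfies*

$$f(z')\in b+\Lambda,\qquad\|p'-p\|\le\kappa\operatorname{dist}(f(z);b+\Lambda).$$

*Proof* Let $\Phi(p):=f(z)-\Lambda$ on $G$ and $\Phi(p):=\emptyset$ elsewhere. The coderivative sum rule with a Lipschitz summand [15, Theorem 3.10] shows that $0\in D^*\Phi(\bar p,0)(\xi)$ implies the three relations for some $w^*$. Hence this coderivative has a trivial kernel. A locally closed-graph mapping from an Asplund space to $\mathbb R^k$ with this property is metrically regular [15, Theorem 4.18]. This is the assertion. □

The exact extremal principle for multifunctions [16, Theorem 4.7] will be used in the following special case. Let $\Xi:[0,1]\rightrightarrows Z$ be closed-valued, with $0\in\Xi(0)$ and $\operatorname{dist}(0;\Xi(t))\to0$ as $t\downarrow0$. Suppose that $G\cap(X\times\Xi(t))=\emptyset$ for $t>0$. Then $(0,-w^*)\in N(\bar p;G)$ for some nonzero element $w^*$ of

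$$N_+(0;\Xi(0)):=\operatorname*{Lim\,sup}_{(t,z)\to(0,0),\ z\in\Xi(t)}\hat N(z;\Xi(t)).$$

Two facts from logic are needed. The first is Tarski's theorem that first-order sentences about the ordered field $\mathbb R$ are decidable; see [13, Section 3.3].

The second is due to Conway [5]. There are an integer $Q\ge1$, a set $R\subset\{0,\dots,Q-1\}$, and positive rationals $\rho_r$, $r\in R$, with the following properties. The formula

$$g(n):=\rho_rn\quad\text{for }n\equiv r\ (\mathrm{mod}\ Q),\ r\in R,$$

defines a partial map of $\mathbb N=\{1,2,\dots\}$ into itself. The set

$$H:=\{n\in\mathbb N\mid\text{the iteration of }g\text{ from }n\text{ reaches a number where }g\text{ is undefined}\}$$

is not recursive. To obtain these data, take a universal FRACTRAN program and let $Q$ be the product of its denominators. Since $H$ is recursively enumerable, $\mathbb N\setminus H$ is not.

## 3 Nondomination Problems without Multipliers

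Let $S$ and $Y=Y_0\times\mathbb R^2$ be finite-dimensional coordinate spaces. Put $Z:=S\times Y\times\mathbb R$, with points $z=(s,y,\tau)$, and let $\ell(s)$ be the sum of the coordinates of $s$.

Fix a finite nonempty set $E$ of pairs $(v_j,\theta_j)$, $j=1,2,\dots$, of nonzero rational vectors $v_j\in S$ and $\theta_j\in Y_0\times\{0\}$. Assume that

$$\ell(v_j)>0\text{ for all }j,\quad\text{and no two of the }v_j\text{ lie on the same ray.} \tag{5}$$

Define

$$B_0:=\{0\}\times Y,\qquad B_j:=B_0\cup\{(tv_j,y)\mid t\ge0,\ \langle\theta_j,y\rangle\ge0\},\qquad B:=\bigcup_jB_j.$$

Every Fréchet normal to any of these sets belongs to the closed cone

$$M_E:=(S\times\{0\})\cup\bigcup_j\big(v_j^\perp\times\mathbb R_-\theta_j\big).$$

Indeed, a normal at a point of $B_0$ is orthogonal to $B_0$. Near any other point, the set coincides with some $\mathbb Rv_j\times\{y\mid\langle\theta_j,y\rangle\ge0\}$, by (5).

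For a function $\psi$ on $Y$, put

$$A_\psi:=\{(s,y,\psi(y))\mid(s,y)\in B\}.$$

We associate two ordering structures with $E$, each with its own $\psi$.

*The constant structure.* Choose a finite symmetric spanning set of rational vectors $\omega_l\in Y$ whose $\mathbb R^2$-components are distinct points of the unit circle. Then $\psi(y):=\max_l\langle\omega_l,y\rangle$ is a norm. Set $\mathbf D^1\equiv-A_\psi$.

*The convex-valued structure.* Take $\psi:=0$, which corresponds to the single vector $\omega_1=0$. Choose pointed rational convex polyhedral cones $\Sigma_j\subset S$, meeting pairwise only at $0$, with $v_j\in\operatorname{int}\Sigma_j$. Set

$$\mathbf D^2(s,y,\tau):=\begin{cases}S\times Y\times\{0\}&\text{if }s=0,\\ \mathbb Rv_j\times\{\eta\mid\langle\theta_j,\eta\rangle\le0\}\times\{0\}&\text{if }s\in\operatorname{int}\Sigma_j,\\ \mathbb Rv_j\times Y\times\{0\}&\text{if }s\in\operatorname{bd}\Sigma_j\setminus\{0\},\\ \{0\}\times Y\times\{0\}&\text{otherwise.}\end{cases}$$

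In both cases, let $y_l$ be the projection of $\omega_l$ onto $\{0\}\times\mathbb R^2$. Then

$$\psi=\langle\omega_l,\cdot\rangle\text{ near }y_l,\qquad\langle\theta_j,y_l\rangle=0\text{ for all }j. \tag{6}$$

**Proposition 1** (Multiplier cones of the two structures) *Each $\mathbf D\in\{\mathbf D^1,\mathbf D^2\}$ is polyhedral and satisfies* (1). *Moreover, $\mathbf P^{-1}(0)=A_\psi$, $N(0;A_\psi)\subset M(\mathbf D)$, and*

$$(\zeta,\eta,0)\in M(\mathbf D)\ \Longrightarrow\ (\zeta,\eta)\in M_E. \tag{7}$$

*Proof* For $\mathbf D^1$ we have $\operatorname{gph}\mathbf P=\{(z,z')\mid z-z'\in A_\psi\}$. Its limiting normals at the origin are the pairs $(\xi,-\xi)$ with $\xi\in N(0;A_\psi)$. Thus (1) holds and $M(\mathbf D^1)=N(0;A_\psi)$.

The set $A_\psi$ is the intersection of $B\times\mathbb R$ with the Lipschitz graph $\{\tau=\psi(y)\}$. A limiting normal to this graph vanishes if its last component does. Therefore (3) applies and gives (7).

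Now consider $\mathbf D^2$. Each line $s+\mathbb Rv_j$ meets $\operatorname{bd}\Sigma_j$ in exactly one point $f_j(s)$, and it meets $\Sigma_j$ in $f_j(s)+\mathbb R_+v_j$. Explicitly, if $\Sigma_j$ is given by nontrivial inequalities $\langle n_i,s\rangle\ge0$, then

$$f_j(s)=s-v_j\min_i\frac{\langle n_i,s\rangle}{\langle n_i,v_j\rangle}.$$

Let $f_0:=f_j$ on $\Sigma_j$, and let $f_0(s):=s$ outside these cones. All these maps are continuous, piecewise linear, and positively homogeneous. By the definition of $\mathbf D^2$,

$$\mathbf P^{-1}(s,y,\tau)=\bigcup_{(B',f)}\Big[(B'\times\{0\})+(f(s),y,\tau)\Big], \tag{8}$$

where $(B',f)$ ranges over $(B_0,0)$, $(B_0,f_0)$, and the pairs $(B_j,f_j)$. Hence $\mathbf D^2$ is polyhedral and $\mathbf P^{-1}(0)=B\times\{0\}$.

A Fréchet normal $(w^*,-z^*)$ to $\operatorname{gph}\mathbf P$ is also normal to one of the pieces in (8). Varying the point of $B'$ gives $w^*\in M_E\times\mathbb R$. Varying $(s,y,\tau)$ gives $\|z^*\|\le L\|w^*\|$, where $L$ is a common Lipschitz constant of the translations in (8). Passing to limits proves (7) and (1). Finally, (3) applied to $\operatorname{gph}\mathbf P\cap(Z\times\{0\})$ gives $N(0;A_\psi)\subset M(\mathbf D^2)$. □

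Call $h:S\times Y\to\mathbb R$ *bisublinear* if it is sublinear in each variable separately. Such functions are the support functions of fans [11].

**Proposition 2** (Counterexamples from fans) *Let $h$ be bisublinear and negative on $E$, and put*

$$C:=\{(s,y)\mid\langle\theta,y\rangle\le h(s,\theta)\text{ for all }\theta\in Y\}.$$

*For both $\mathbf D^1$ and $\mathbf D^2$, the problem with $X=Z$, the identity cost, $\Omega=C\times\mathbb R$, and $\bar x=0$ is admissible and violates* (2).

*Proof* The set $C$ is closed. Its section $\Gamma(s)$ over $s$ is a nonempty compact convex set with support function $h(s,\cdot)$. Since $\Gamma(0)=\{0\}$ and $h<0$ on $E$, we have $C\cap B=\{0\}$. Thus $\Omega\cap A_\psi=\{0\}$, and the problem is admissible.

Sublinearity in $s$ gives $\Gamma(s)\subset\Gamma(s-tv)+t\Gamma(v)$ for $t>0$ and $v\in S$. For $(s,y)\in C$ there is therefore $y_t\in\Gamma(v)$ with $(s,y)-t(v,y_t)\in C$. Letting $t\downarrow0$, we see that every Fréchet normal $(\zeta,\eta)$ to $C$ satisfies

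$$\langle\zeta,v\rangle+h(v,\eta)\ge0\quad\text{for all }v\in S. \tag{9}$$

By continuity, so does every limiting normal.

If (2) held, then (7) would give a nonzero $(\zeta,\eta)\in N(0;C)\cap(-M_E)$. If $\eta=0$, then (9) forces $\zeta=0$. Otherwise $\zeta\perp v_j$ and $\eta=\lambda\theta_j$ for some $j$ and $\lambda>0$, and (9) fails at $v=v_j$. □

The next proposition applies to every problem without a multiplier. Put $V(\theta):=\{\sum_{j:\theta_j=\theta}t_jv_j\mid t_j\ge0\}$.

**Proposition 3** (Feasible moves in the absence of multipliers) *Suppose that an admissible problem violates* (2) *for $\mathbf D^1$ or $\mathbf D^2$. Let $G_0:=\{(x,s,y,\tau)\in G\mid\tau=\psi(y)\}$. There is a constant $K$ such that the following hold for all $p=(x,s,y,\tau)\in G_0$ near $\bar p$ and all small $v\in S$.*

(i) *$\|y\|\le K\|s\|$.*

(ii) *If $v\in V(\theta)$, then some $p'\in G_0$ satisfies*

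$$s'=s-v,\qquad\langle\theta,y'\rangle\ge\langle\theta,y\rangle,\qquad\|p'-p\|\le K(\|s\|+\|v\|).$$

(iii) *If $s\in V(\theta)$, then $\langle\theta,y\rangle\le0$.*

(iv) *Some $p'\in G_0$ satisfies $s'=v$ and $\|p'-\bar p\|\le K\|v\|$.*

*Proof* By (4) and Proposition 1,

$$w^*\in N(0;A_\psi),\quad(0,-w^*)\in N(\bar p;G)\quad\Longrightarrow\quad w^*=0. \tag{10}$$

(i) By (10), Lemma 1 applies to the identity map with $\Lambda=A_\psi$. For $b=0$, nondomination forces $z'=0$. Hence $\|z\|\le\kappa\operatorname{dist}(z;A_\psi)\le\kappa\|s\|$.

(ii) If $v=\sum t_jv_j$ with $t_j\ge0$, then (5) bounds each $t_j$ by a constant multiple of $\|v\|$. We can make these finitely many moves in succession. It thus suffices to treat $v=tv_j$ and $\theta=\theta_j$, and we may normalize $\|v_j\|=\|\theta\|=1$.

Let $\pi$ be the orthogonal projection onto $v_j^\perp$. We verify the hypothesis of Lemma 1 for

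$$f(s,y,\tau):=\big(\pi s,\langle\theta,y\rangle,\tau-\psi(y)\big)\in v_j^\perp\times\mathbb R^2,\qquad\Lambda:=\{0\}\times\mathbb R_+\times\{0\}.$$

Here $\xi=(\zeta,-\lambda,\mu)$ with $\zeta\perp v_j$ and $\lambda\ge0$, and

$$w^*=(\zeta,\,-\lambda\theta-\mu\omega,\,\mu).$$

If $\mu\le0$, we may take $\omega\in\partial\psi(0)$, and then $w^*$ is a Fréchet normal to $A_\psi$ at $(v_j,0,0)$. If $\mu>0$, then $\omega$ is one of the $\omega_l$, and by (6) $w^*$ is a Fréchet normal at $(v_j,y_l,\psi(y_l))$. Since $A_\psi$ is a cone, $w^*\in N(0;A_\psi)$ in both cases. Now (10) gives $w^*=0$, and hence $\xi=0$.

Consequently, after enlarging $\kappa$, for $p\in G_0$ near $\bar p$ and small $(b,\beta)\in v_j^\perp\times\mathbb R$ there is $p'\in G_0$ with

$$\pi s'=b,\qquad\langle\theta,y'\rangle\ge\beta,\qquad\|p'-p\|\le\kappa\big(\|\pi s-b\|+(\beta-\langle\theta,y\rangle)^+\big). \tag{11}$$

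For $(b,\beta)=0$, nondomination forces $\langle v_j,s'\rangle\le0$. Therefore

$$\langle v_j,s\rangle\le\kappa\big(\|\pi s\|+\langle\theta,y\rangle^-\big)\quad\text{on }G_0\text{ near }\bar p. \tag{12}$$

Now fix $p$ and $t$. Put $p_0:=p$ and $\sigma:=\langle v_j,s\rangle-t$. Given $p_k$ with

$$\beta_k:=\kappa^{-1}\big(\langle v_j,s_k\rangle-\sigma\big)\ge0,$$

use (11) to choose $p_{k+1}\in G_0$ such that

$$\pi s_{k+1}=\pi s,\qquad\langle\theta,y_{k+1}\rangle\ge\langle\theta,y_k\rangle+\beta_k,\qquad\|p_{k+1}-p_k\|\le\kappa\beta_k.$$

The last inequality ensures that $\beta_{k+1}\ge0$.

As long as the iterates stay near $\bar p$, estimate (12), part (i), and $\langle\theta,y_k\rangle\ge\langle\theta,y\rangle$ give

$$-\|s\|-t\le\langle v_j,s_k\rangle\le\kappa(1+\kappa)\|s\|.$$

Hence $\|s_k\|$ and $\beta_k$ are bounded by a fixed multiple of $\|s\|+t$. By (i), so is $\sum_{i<k}\beta_i\le\langle\theta,y_k-y\rangle$. Thus $\|p_{k+1}-p\|\le K(\|s\|+t)$, with $K$ independent of $k$, $p$, and $t$.

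For $p$ near $\bar p$ and small $t$, the construction therefore continues indefinitely, and $\sum\beta_k<\infty$. The iterates converge to some $p'\in G_0$. Since $\beta_k\to0$, we have $s'=s-tv_j$, which proves (ii).

(iii) Apply (ii) with $v=s$. Then $s'=0$, and $y'=0$ by (i).

(iv) Apply Lemma 1 as in (i), with $p=\bar p$ and $b=(v,0,0)$. This gives a point of $G_0$ within $\kappa\|v\|$ of $\bar p$ whose $S$-component is $v+tv_j$ for some $j$ and $t\ge0$. Remove $tv_j$ by (ii). □

## 4 Undecidability in Constrained Multiobjective Nondomination Problems

We first encode Conway's iteration by linear maps on polyhedral cones. Let $e$ denote the first unit vector of $\mathbb R^q$.

**Proposition 4** (Linear encoding of the iteration) *There are integers $q,m$ and an algorithm that computes, from $n\in\mathbb N$, rational convex polyhedral cones $\Delta_i\subset\mathbb R^q_+$ and rational matrices $T_i$, $i=1,\dots,m$, such that*

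$$T_i\Delta_i\subset\mathbb R_+^q,\qquad0<|T_iw|\le\tfrac12|w|\quad\text{for }w\in\Delta_i\setminus\{0\}, \tag{13}$$

*and the following hold.*

(i) *If $n\notin H$, there are infinite sequences $(w_k)$ and $(i_k)$ with $w_0=e$, $w_k\in\Delta_{i_k}$, and $w_{k+1}=T_{i_k}w_k$.*

(ii) *If $n\in H$, there is a piecewise linear sublinear function $U:\mathbb R^q\to\mathbb R$ with $U(w+\sigma e)=U(w)+\sigma$ for all $w$ and $\sigma\in\mathbb R$, and*

$$16\,U(w)\le U(T_iw)\quad\text{for all }i\text{ and }w\in\Delta_i. \tag{14}$$

*Proof* Let $\mathbb R^q:=\mathbb Re\oplus\bigoplus_{r\in R}\mathbb R^5$. Write $\mu_r(c,d)$ for the vector $(1,c,c^2,d,d^2)$ placed in block $r$. For fixed $r,r'\in R$, consider three families of pairs:

$$\begin{aligned}&\text{start:}&&\big(e,\ \mu_r(n,2n)\big);\\&\text{countdown:}&&\big(\mu_r(c,d),\ \mu_r(c-Q,d-Q)\big),\quad c,d\in\mathbb R;\\&\text{jump:}&&\big(\mu_r(r,\nu+r),\ \mu_{r'}(\rho_r\nu,2\rho_r\nu)\big),\quad\nu\in\mathbb R.\end{aligned}$$

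In each family, the entries of the two members span the same space of polynomials in the parameters. The linear span of the family is therefore the graph of an injective linear map on a subspace.

Call the intersection of this graph with $\mathbb R^q_+\times\mathbb R^q_+$ a *rule*, and number the rules $1,\dots,m$. Let $\Delta_i$ be the set of first components of rule $i$, and let $T_i^0$ be a rational linear extension of its map to $\mathbb R^q$. For a large integer $L$, the matrices $T_i:=T_i^0/L$ satisfy (13). Put $\gamma:=16L$.

(i) Start with $r\equiv n$ modulo $Q$. Countdowns lead from $\mu_r(n,2n)$ to $\mu_r(r,n+r)$ through nonnegative vectors. A jump then leads to $\mu_{r'}(g(n),2g(n))$, where $r'\equiv g(n)$. If $n\notin H$, this can be repeated forever. Divide the $k$th vector by $L^k$.

(ii) Call a linear form $\lambda$ with $\lambda(e)=0$ *controlled* if there is a piecewise linear sublinear function $W\ge0$, invariant under translations along $e$, such that $W\ge\lambda$ on $\mathbb R^q_+$ and

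$$\gamma W(w)\le W(w')\quad\text{for all pairs }(w,w')\text{ in countdown and jump rules.}$$

Positive multiples of controlled forms are controlled. So are forms with nonpositive coefficients, with $W=0$. We also use the following propagation principle:

(∗) If for each countdown or jump rule there is a controlled form $\lambda'$ with $\lambda(w)\le\lambda'(w')$ on that rule, then $\lambda$ is controlled.

To verify it, let $W$ be the maximum of $\lambda$ and the finitely many functions $\gamma W'$ associated with these forms $\lambda'$.

Identify a form on block $r$ with the polynomial $\lambda(\mu_r(c,d))$. Such a form vanishes on $\Delta_i$ when rule $i$ starts in another block, so only rules starting in block $r$ need checking in (∗). Increasing the constant term of the polynomial can only increase the form on $\mathbb R^q_+$.

First, *the form $-(c-\xi)^2$ is controlled on every block, for every real $\xi$.* For $\xi\le0$ its coefficients are nonpositive. On a jump it becomes the nonpositive constant $-(r-\xi)^2$. On a countdown, its value at $w$ equals the value at $w'$ of the same form with $\xi-Q$ in place of $\xi$. Induction with (∗) proves the assertion.

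Second, *for each $a\in H$ there is $\varepsilon\in(0,1]$ such that $\varepsilon-(c-a)^2-(d-2a)^2$ is controlled on every block.* We use induction on the length of the iteration from $a$. If $g(a)$ is undefined, take $\varepsilon:=1$. Otherwise write $g(a)=\rho a$, let $\varepsilon'$ be the number obtained for $g(a)$, and take $\varepsilon:=\min\{1,\varepsilon'/(5\rho^2)\}$.

On block $r$, consider

$$\lambda_k:=\varepsilon-(c-a+kQ)^2-(d-2a+kQ)^2,\qquad k=0,1,\dots$$

For $kQ>2a$ all coefficients are nonpositive. On the countdown, $\lambda_k(w)=\lambda_{k+1}(w')$. On a jump, $\lambda_k$ becomes

$$\varepsilon-(r-a+kQ)^2-(\nu-\xi)^2,\qquad\xi:=2a-kQ-r.$$

There are two cases.

– If $r\ne a-kQ$, then $\varepsilon-(r-a+kQ)^2\le0$. Hence $\lambda_k(w)\le\lambda'(w')$ for the controlled form $\lambda'=-\rho_r^{-2}(c-\rho_r\xi)^2$ on block $r'$.

– If $r=a-kQ$, then $g(a)=\rho_ra$ and $\xi=a$. The controlled form obtained for $g(a)$ becomes $\varepsilon'-5\rho_r^2(\nu-a)^2$ on the second member of the jump. Divided by $5\rho_r^2$, it serves as $\lambda'$.

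Downward induction on $k$ with (∗) shows that $\lambda_0$ is controlled, as claimed.

Finally, take $a=n$, and let $W$ be the maximum of the resulting functions over all blocks. Then $W(\mu_r(n,2n))\ge\varepsilon$ for every $r$. Hence $U(w):=\langle e,w\rangle+(\gamma/\varepsilon)W(w)$ satisfies $\gamma U(w)\le U(w')$ on all rules, including the start rules. This is (14). □

**Theorem 1** (Undecidability of the multiplier property) *There is an integer $N$ for which the following holds in each of these two classes of polyhedral ordering structures on $\mathbb R^N$ satisfying* (1):

(a) *constant structures $\mathbf D\equiv\Theta$ with $\Theta\subset\mathbb R^N_+$;*

(b) *structures all of whose values are convex polyhedral cones.*

*One can compute from $n\in\mathbb N$ a structure $\mathbf D_n$ in the class such that*

$$\mathbf D_n\text{ has the multiplier property}\iff n\notin H.$$

*For $n\in H$, rule* (2) *fails for an admissible problem with the identity cost whose feasible set is a finite union of convex polyhedral cones. In particular, in either class the structures with the multiplier property form a set that is neither decidable nor recursively enumerable.*

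*Proof* We construct a set $E$ from Proposition 4 and treat the structures $\mathbf D^1$ and $\mathbf D^2$ of Section 3 together.

*Step 1: the construction.* Let $S:=\mathbb R^q\times(\mathbb R^q\times\mathbb R^q)^m$, with components $s_0$ and $s_i^{\rm in},s_i^{\rm out}$ for $i=1,\dots,m$. Denote the corresponding embeddings of $\mathbb R^q$ by $J$, $I_i$, and $O_i$.

Let $Y_0:=\mathbb R^{1+m}$, with unit vectors $\mathbf e_0,\dots,\mathbf e_m$. The set $E$ consists of the following pairs $(v,\theta)$, for $i=1,\dots,m$. In each row, $w$ runs through rational generators of the extreme rays of the indicated cone, one for each ray.

| $v$ | $\theta$ | cone for $w$ |
|---|---|---|
| $2Jw-I_iw$ and $2O_iw-Jw$ | $\mathbf e_0$ | $\mathbb R^q_+$ |
| $I_iw$ | $\mathbf e_0-\mathbf e_i$ | $\Delta_i$ |
| $I_iw-O_iT_iw$ | $\mathbf e_0+\mathbf e_i$ | $\Delta_i$ |
| $O_iw$ | $\mathbf e_0+2\mathbf e_i$ | $\mathbb R^q_+$ |
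| $Je$ | $-\mathbf e_0$ | |

Condition (5) follows from (13) and from the blocks in which these vectors are supported. All the choices in Section 3 can be made effectively, and $N=\dim Z$ does not depend on $n$.

By Proposition 1, $\mathbf D^2$ belongs to class (b). For $\mathbf D^1$, the form $\ell(s)+\tau$ is positive on $A_\psi\setminus\{0\}$, so the convex hull of $-A_\psi$ is a pointed rational polyhedral cone. A rational linear change of coordinates places it in $\mathbb R^N_+$. This change preserves the multiplier property and gives a structure in class (a).

*Step 2: if $n\notin H$, the multiplier property holds.* Suppose that an admissible problem violates (2), so that Proposition 3 applies. Write $y_i:=\langle\mathbf e_i,y\rangle$.

For small $t>0$, part (iv) gives a point of $G_0$ within $Kt$ of $\bar p$ with $s=tJe$. Its $Z$-component is nonzero and hence lies outside $A_\psi$. The last row of the table forces $y_0>0$.

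Now consider a point of $G_0$ near $\bar p$ with $s=Jw$, $w\in\Delta_i$, and $y_0\ge\beta>0$. We make three moves using Proposition 3(ii).

1. Move with $\theta=\mathbf e_0$ to $s=\frac12I_iw$, keeping $y_0\ge\beta$. Part (iii) gives $y_0-y_i\le0$ at the new point. Hence $y_0+y_i\ge2\beta$.

2. Move with $\theta=\mathbf e_0+\mathbf e_i$ to $s=\frac12O_iT_iw$, keeping $y_0+y_i\ge2\beta$. Part (iii) gives $y_0+2y_i\le0$. Hence $y_0\ge2(y_0+y_i)\ge4\beta$.

3. Move with $\theta=\mathbf e_0$ to $s=\frac14JT_iw$, keeping $y_0\ge4\beta$.

The total displacement is at most $K'|w|$ for a fixed constant $K'$.

Repeat these moves along the sequence in Proposition 4(i). After $k$ rounds, $s=4^{-k}tJw_k$ with $|w_k|\le1$. The displacements sum to at most $2K't$, so for small $t$ all points stay in the neighborhood where Proposition 3 applies. Thus $s\to0$ while $y_0$ stays above its initial positive value. This contradicts Proposition 3(i).

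*Step 3: if $n\in H$, the multiplier property fails.* By Proposition 2, it suffices to find a bisublinear function that is negative on $E$. Take $U$ from Proposition 4(ii), and define the sublinear functions

$$u(s):=U\Big(s_0+2\sum_is_i^{\rm in}+\tfrac12\sum_is_i^{\rm out}\Big),\qquad b_i(s):=\tfrac14U\big(T_is_i^{\rm in}+s_i^{\rm out}\big).$$

The function $u$ vanishes on the vectors in the first row of the table, and $b_i$ vanishes on those with index $i$ in the third row. Moreover, $2u\le b_i$ on $I_i\Delta_i$ by (14), and $2b_i=u$ on $O_i\mathbb R^q_+$.

We first work on $S':=(Je)^\perp$, with distances measured in the $\ell_1$-norm. Put

$$a_i(s):=L\operatorname{dist}(s;I_i\Delta_i),\qquad c_i(s):=L\operatorname{dist}(s;O_i\mathbb R^q_+).$$

Since $u$ and $b_i$ are Lipschitz, for large $L$ we have on $S'$

$$a_i+b_i-2u\ge0,\qquad u+c_i-2b_i\ge0,\qquad u+\sum_ib_i+L|\cdot|\ge0. \tag{15}$$

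We also need a family of penalty functions. Let $V_i\subset S'$ be the convex cone generated by the vectors with index $i$ in rows two to four. These cones meet pairwise only at $0$, and $\ell>0$ on $V_i\setminus\{0\}$. Choose $L_1$ so large that

$$L_1\max\{\operatorname{dist}(s;V_i),\operatorname{dist}(s;V_j)\}-\ell(s)\ge|s|\quad\text{for }i\ne j.$$

Put $d_i:=L_2\big(L_1\operatorname{dist}(\cdot\,;V_i)-\ell\big)$. For large $L_2$, we have $u+d_i\le0$ on $V_i$, and $\max\{u+d_i,u+d_j\}\ge0$ on $S'$ whenever $i\ne j$. Thus $\varphi_i:=(u+d_i)^+$ is nonnegative, sublinear, and zero on $V_i$. In addition,

$$\varphi_i+\varphi_j-u=\max\{d_i,\ d_j,\ u+d_i+d_j\}\quad\text{is sublinear for }i\ne j. \tag{16}$$

Write the $Y_0$-component of $\theta\in Y$ as $(\alpha,t_1,\dots,t_m)$, and put

$$\delta(\theta):=\sum_i\big[(t_i-2\alpha)^++(t_i+\alpha)^-\big].$$

Define on $S'\times Y$

$$\begin{aligned}h_0(s,\theta):={}&\alpha u+\sum_i\Big[t_i(u-a_i)+t_i^+(a_i+b_i-2u)+(t_i-\alpha)^+(u+c_i-2b_i)\Big]\\&+\delta(\theta)\Big(u+\sum_ib_i+L|s|\Big)+m\sum_i|t_i|\varphi_i,\end{aligned}$$

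where the functions on $S'$ are evaluated at $s$. By (15), $h_0$ is sublinear in $\theta$.

To prove sublinearity in $s$, fix $\theta$ and choose $j$ with $|t_j|$ maximal. Collecting terms gives

$$\begin{aligned}h_0={}&\big(\max\{\alpha,t_j\}-|t_j|+\delta\big)u+\sum_i\big(t_i^+-2(t_i-\alpha)^++\delta\big)b_i\\&+\sum_i\big[t_i^-a_i+(t_i-\alpha)^+c_i\big]+\delta L|s|+\sum_{i\ne j}|t_i|(\varphi_i+\varphi_j-u)\\&+(m-1)\sum_{i\ne j}|t_i|\varphi_i+\Big(m|t_j|-\sum_{i\ne j}|t_i|\Big)\varphi_j.\end{aligned}$$

The coefficients in the first line are nonnegative because

$$\max\{\alpha,t\}-|t|\ge-(t+\alpha)^-,\qquad t^+-2(t-\alpha)^+\ge-(t-2\alpha)^+.$$

The other coefficients are clearly nonnegative. By (16), $h_0(\cdot,\theta)$ is sublinear.

The function $\delta$ vanishes at the vectors $\theta$ in the first four rows. Substitution gives $h_0(s,\mathbf e_0)=u(s)$ on $S'$ and, for $s\in V_i$,

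$$h_0(s,\mathbf e_0-\mathbf e_i)=a_i(s),\qquad h_0(s,\mathbf e_0+\mathbf e_i)=b_i(s),\qquad h_0(s,\mathbf e_0+2\mathbf e_i)=c_i(s).$$

Finally, decompose $s\in S$ as $s=s'+\sigma Je$ with $s'\in S'$, so that $u(s)=u(s')+\sigma$. The function

$$h(s,\theta):=h_0(s',\theta)+\alpha\sigma-\tfrac12\alpha\,\ell(s)$$

is bisublinear. It equals $-\frac12\ell(v)<0$ on each pair in the first four rows, and it equals $-\frac12$ on the last pair. Proposition 2 now gives a problem violating (2).

The function $h(s,\cdot)$ is linear on each cone of a finite polyhedral subdivision of $Y$ that does not depend on $s$. Hence finitely many $\theta$ suffice in the definition of $C$. Each $h(\cdot,\theta)$ is piecewise linear, so $C$ is a finite union of convex polyhedral cones. The last assertion of the theorem follows because $\mathbb N\setminus H$ is not recursively enumerable. □

**Corollary 1** (Sufficient conditions and sizes of counterexamples) *Let $(\mathbf D_n)$ be either sequence from Theorem 1.*

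(i) *Suppose that a condition implies the multiplier property and that the polyhedral structures satisfying it are recursively enumerable. Then, for infinitely many $n$, the structure $\mathbf D_n$ has the multiplier property but violates the condition.*

(ii) *There is no computable function $\beta$ such that, for every $n\in H$, rule* (2) *for $\mathbf D_n$ fails for an admissible problem with the identity cost on a union of at most $\beta(n)$ convex polyhedra, each given by at most $\beta(n)$ inequalities.*

*Proof* If (i) failed, $\mathbb N\setminus H$ would be the union of a recursively enumerable set and a finite set. For (ii), limiting normal cones of semialgebraic sets are first-order definable, uniformly in parameters. The existence of a counterexample of a given size is therefore decidable by Tarski's theorem. A computable bound would decide $H$. □

We close with the consequence for extremal systems of multifunctions. Call a closed-valued mapping $\Xi:[0,1]\rightrightarrows Z$ with $0\in\Xi(0)$ an *extremal deformation* for $\mathbf D$ if

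$$\Xi(t)\subset\mathbf P^{-1}(0)\setminus\{0\}\ \text{ for }t>0,\qquad\lim_{t\downarrow0}\operatorname{dist}(0;\Xi(t))=0,\qquad N_+(0;\Xi(0))\subset M(\mathbf D).$$

This allows the dominating set to be deformed, and not merely translated.

**Proposition 5** (Incompleteness of semialgebraic extremal deformations) *Every structure admitting an extremal deformation has the multiplier property. However, in each class of Theorem 1 there are infinitely many $n$ such that $\mathbf D_n$ has the multiplier property and admits no extremal deformation with a semialgebraic graph.*

*Proof* For an admissible problem, nondomination gives $G\cap(X\times\Xi(t))=\emptyset$ for $t>0$. The extremal principle for multifunctions and (4) then yield (2).

Fix the number and the degrees of the polynomials describing $\operatorname{gph}\Xi$. The existence of an extremal deformation of this size for a given polyhedral structure is a first-order sentence. Running through all sizes shows that the structures admitting a semialgebraic extremal deformation are recursively enumerable. Apply Corollary 1(i). □

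*Remark 1* (Scope of the results)

(a) Theorem 1 concerns the validity of (2) for all admissible problems. For a single finite-dimensional problem with rational semialgebraic data, (2) is decidable.

(b) Proposition 5 does not rule out useful extremal systems of the kind requested in [2]. It shows that the semialgebraic deformations defined above cannot account for every structure for which the rule is valid.

(c) The dimension $N$ is large, and we have not tried to reduce it. In class (b), the values are not pointed and $\mathbf D_n(0)$ is a subspace, as in [2, Example 1]. We do not know the least dimension in which undecidability occurs, or whether it persists when all values are both convex and pointed.

## References

1. Aumann, R.J., Hart, S.: Bi-convexity and bi-martingales. Israel J. Math. **54**, 159–180 (1986)
2. Bao, T.Q.: Extremal systems for sets and multifunctions in multiobjective optimization with variable ordering structures. Vietnam J. Math. **42**, 579–593 (2014)
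3. Bao, T.Q., Mordukhovich, B.S.: Set-valued optimization in welfare economics. Adv. Math. Econ. **13**, 113–153 (2010)
4. Bao, T.Q., Mordukhovich, B.S.: Necessary nondomination conditions in set and vector optimization with variable ordering structures. J. Optim. Theory Appl. **162**, 350–370 (2014)
5. Conway, J.H.: FRACTRAN: a simple universal programming language for arithmetic. In: Cover, T.M., Gopinath, B. (eds.) Open Problems in Communication and Computation, pp. 4–26. Springer, New York (1987)
6. Cuong, N.D., Kruger, A.Y., Thao, N.H.: Extremality of families of sets. Optimization **73**, 3593–3607 (2024)
7. Cuong, N.D., Kruger, A.Y., Thao, N.H.: Extremality of families of sets and set-valued optimization. arXiv:2407.20473 (2024)
8. Durea, M., Günther, C., Strugariu, R., Tammer, C.: Necessary conditions for approximate solutions of vector and set optimization problems with variable domination structure. arXiv:2503.06681 (2025)
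9. Durea, M., Strugariu, R., Tammer, C.: On set-valued optimization problems with variable ordering structure. J. Glob. Optim. **61**, 745–767 (2015)
10. Eichfelder, G., Ha, T.X.D.: Optimality conditions for vector optimization problems with variable ordering structures. Optimization **62**, 597–627 (2013)
11. Ioffe, A.D.: Nonsmooth analysis: differential calculus of nondifferentiable mappings. Trans. Amer. Math. Soc. **266**, 1–56 (1981)
12. Jofré, A., Rivera Cayupi, J.: A nonconvex separation property and some applications. Math. Program. **108**, 37–51 (2006)
13. Marker, D.: Model Theory: An Introduction. Springer, New York (2002)
14. Monniaux, D.: On the decidability of the existence of polyhedral invariants in transition systems. Acta Inform. **56**, 385–389 (2019)
15. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory. Springer, Berlin (2006)
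16. Mordukhovich, B.S., Treiman, J.S., Zhu, Q.J.: An extended extremal principle with applications to multiobjective optimization. SIAM J. Optim. **14**, 359–379 (2003)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
18. Tartar, L.: Some remarks on separately convex functions. In: Kinderlehrer, D., et al. (eds.) Microstructure and Phase Transition, pp. 191–204. Springer, New York (1993)
19. Yu, P.L.: Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives. J. Optim. Theory Appl. **14**, 319–377 (1974)
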